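# A SHORT PROOF OF THE SCALE EXPANSION OF THE FIRST PRINCIPAL GEODESIC DIRECTION FOR POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When positive definite data are scaled toward their mean by a factor $\epsilon$, their first principal geodesic direction approaches the leading eigenvector of the tangent covariance operator, provided the largest eigenvalue is simple. Lazar found the $\epsilon^2$ correction by computer algebra and substitution of power series. Under the same eigenvalue condition, this paper gives a short proof by hand, including the $O(\epsilon^4)$ remainder. The principal geodesic direction is shown to be an exact eigenvector of the covariance operator of slightly displaced data, and the displacement is read off from one trace identity. Expansions of the projection coefficient and of the mean after removal of a geodesic direction are also recovered.

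**Keywords.** principal geodesic analysis (PGA), positive definite matrices, data scaling, curvature, eigenvector perturbation

## 1. Introduction

Principal geodesic analysis (PGA), introduced for positive definite matrices in [4], summarizes data by geodesics through their mean. It is often replaced by principal component analysis (PCA) in the tangent space, and one would like to know the error of this replacement.

Let $P(n)$ be the space of $n\times n$ positive definite matrices. For data $e^{\epsilon q_1},\dots,e^{\epsilon q_N}$ with mean the identity, Lazar [7, (34)–(35)] obtains the first principal geodesic direction, up to sign, as
$$v_1(\epsilon)=w_0+\epsilon^2w_2+O(\epsilon^4).$$
Here $w_0$ is the first tangent PCA direction and $w_2$ is an explicit curvature term. The formula requires the largest eigenvalue of the tangent covariance operator to be simple. We prove it under this condition alone, for every minimizer of the PGA objective.

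The derivation in [7] expands the distance by computer algebra, solves for the projections to third order, expands and differentiates the resulting objective, and matches assumed series for the direction and a Lagrange multiplier. Lazar and Lin [8] carry this series method to later directions and other manifolds. The text of [8] was not available to us, so our detailed comparison is with [7].

Our proof minimizes over the direction and the projection coefficients together. The resulting first-order conditions are exactly those of ordinary PCA for displaced data. Thus no implicit function has to be constructed or differentiated, and no series for the minimizer has to be assumed.

Several ingredients have precedents. The fourth-order expansion of squared distance is known on general manifolds; see [5, Lemma 1] and [10]. We derive the case we need by comparing the two traces that occur in the Golden–Thompson inequality. Displacing data along the gradient of a loss is the working-response device of generalized linear models [9], used for PCA with a non-quadratic loss in [2]. Curvature corrections to tangent space low-rank approximation are studied in [3]. Our last step is the usual first-order perturbation of an eigenvector. The contribution here is the proof obtained by combining these ideas, and the formulas are those of [7].

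In sections 2 and 3 we fix notation. Sections 4.1–4.3 contain the whole proof, and section 4.4 treats the mean after removal of a direction. In section 5 we compare the argument with the original one.

## 2. Background on $P(n)$

Let $n\ge2$. We identify the tangent space at the identity $\mathrm I$ with the space $S$ of symmetric matrices, of dimension $M=n(n+1)/2$. For real matrices put $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|^2=\langle A,A\rangle$ and $[A,B]=AB-BA$. Cyclicity of the trace gives, for $X,Y,H\in S$,
$$\|[X,Y]\|^2=2\operatorname{tr}(X^2Y^2-XYXY),\qquad \langle[Y,[Y,X]],H\rangle=\langle[Y,X],[Y,H]\rangle. \tag{1}$$

We use the affine-invariant metric. Its geodesics through $\mathrm I$ are the curves $t\mapsto e^{tX}$, and its distance is [1, Chapter 6]
$$\mathrm d(e^X,e^Y)=\|Z(X,Y)\|,\qquad Z(X,Y)=\log\big(e^{-X/2}e^Ye^{-X/2}\big). \tag{2}$$
In particular $\mathrm d(\mathrm I,e^Y)=\|Y\|$. The map $Z$ is real analytic and has linear part $Y-X$ at the origin. It is odd, because negating $X$ and $Y$ inverts the matrix under the logarithm.

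The *intrinsic mean* $e^x$ of points $e^{r_1},\dots,e^{r_N}$ minimizes the sum of squared distances to them. It is unique and is characterized by [6]
$$\sum_i Z(x,r_i)=0. \tag{3}$$

## 3. Principal geodesic analysis

Fix $q_1,\dots,q_N\in S$ with $\sum q_i=0$. By (3), the data $e^{\epsilon q_i}$ have mean $\mathrm I$. For $\epsilon\ne0$, a *first principal geodesic direction* is a unit vector $v\in S$ minimizing
$$f(v,\epsilon)=\frac1N\sum_i\min_{t\in\mathbb R}\mathrm d(e^{tv},e^{\epsilon q_i})^2. \tag{4}$$
A value of $t$ attaining an inner minimum is a *projection coefficient*.

If $|t|>2|\epsilon|\|q_i\|$, the triangle inequality shows that $e^{tv}$ is farther from $e^{\epsilon q_i}$ than $\mathrm I$ is. Hence projection coefficients satisfy
$$|t|\le2|\epsilon|\,\|q_i\|, \tag{5}$$
and all the minima above exist by compactness.

Tangent PCA uses the covariance operator
$$Lw=\frac1N\sum_i\langle q_i,w\rangle q_i.$$
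Let $w_0,u_2,\dots,u_M$ be an orthonormal basis of its eigenvectors, with eigenvalues $\lambda_0\ge\beta_2\ge\dots\ge\beta_M$. Its trace is $T=\frac1N\sum\|q_i\|^2$.

## 4. Expansions in a scaling parameter

All estimates are for $\epsilon\to0$. For fixed data they are uniform over unit vectors $v$ and over choices of minimizers.

### 4.1. Squared distance

The function $\mathrm d(e^X,e^Y)^2=\operatorname{tr}Z^2$ is analytic and even, with quadratic part $\|X-Y\|^2$. To find its quartic part $h_4$, compare terms of degree four in
$$\operatorname{tr}e^Z=\operatorname{tr}(e^{-X}e^Y).$$
Odd powers of $Z$ contribute nothing, so
$$\tfrac12h_4+\tfrac1{24}\operatorname{tr}(Y-X)^4=\tfrac1{24}\operatorname{tr}\big(X^4-4X^3Y+6X^2Y^2-4XY^3+Y^4\big).$$
The two displayed traces differ only in that $\operatorname{tr}(Y-X)^4$ has $4X^2Y^2+2XYXY$ in place of $6X^2Y^2$. By (1), $h_4=\frac1{12}\|[X,Y]\|^2$.

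Put $D_\epsilon(X,Y)=\epsilon^{-2}\mathrm d(e^{\epsilon X},e^{\epsilon Y})^2$. The remaining terms of the power series have degree at least six, and a convergent power series may be differentiated termwise. Using (1) for the gradient, we have, uniformly on bounded sets,
$$D_\epsilon(X,Y)=\|X-Y\|^2+\tfrac{\epsilon^2}{12}\|[X,Y]\|^2+O(\epsilon^4), \tag{6}$$
$$\tfrac12\nabla_XD_\epsilon(X,Y)=X-Y+\tfrac{\epsilon^2}{12}[Y,[Y,X]]+O(\epsilon^4). \tag{7}$$

### 4.2. Projection coefficient

Let $v$ be any unit vector and let $t_i=\epsilon s_i$ be a projection coefficient of $e^{\epsilon q_i}$. Thus $s_i$ minimizes $s\mapsto D_\epsilon(sv,q_i)$, and it is bounded by (5). Define the *displaced data*
$$y_i=s_iv-\tfrac12\nabla_XD_\epsilon(s_iv,q_i). \tag{8}$$
The vanishing of the derivative in $s$ says exactly that
$$s_i=\langle y_i,v\rangle. \tag{9}$$

By (7), $y_i=q_i-\frac{\epsilon^2}{12}s_i[q_i,[q_i,v]]+O(\epsilon^4)$. So (9) gives $s_i=\langle q_i,v\rangle+O(\epsilon^2)$, and therefore
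$$y_i=q_i-\tfrac{\epsilon^2}{12}\langle q_i,v\rangle[q_i,[q_i,v]]+O(\epsilon^4). \tag{10}$$
Pairing with $\epsilon v$ already gives the expansion [7, (19)]:
$$t_i=\epsilon\langle q_i,v\rangle-\tfrac{\epsilon^3}{12}\langle q_i,v\rangle\|[q_i,v]\|^2+O(\epsilon^5). \tag{11}$$
Also, inserting $s_i=\langle q_i,v\rangle+O(\epsilon^2)$ in (6) and averaging gives
$$\epsilon^{-2}f(v,\epsilon)=T-\langle Lv,v\rangle+O(\epsilon^2). \tag{12}$$

### 4.3. First principal geodesic direction

Assume $\lambda_0>\beta_2$. Let $v$ be a first principal geodesic direction, with its sign chosen so that $\langle v,w_0\rangle\ge0$, and let $s_i,y_i$ be as above.

*An exact eigenvector equation.* The pair $(v,s)$ minimizes $\sum_iD_\epsilon(\sigma_iw,q_i)$ over all $w\in S$ and $\sigma\in\mathbb R^N$ without constraint, since the length of $w$ can be absorbed into $\sigma$. The gradient in $w$ therefore vanishes, which by (8) means $\sum s_i(s_iv-y_i)=0$. With (9), this is
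$$\frac1N\sum_i\langle y_i,v\rangle y_i=\lambda v,\qquad\lambda=\frac1N\sum_is_i^2. \tag{13}$$
So $v$ is an eigenvector of the (uncentered) covariance operator of the displaced data. Substituting (10) in (13) gives
$$(L-\lambda)v=\epsilon^2\alpha(v)+O(\epsilon^4), \tag{14}$$
where
$$\alpha(v)=\frac1{12N}\sum_i\Big(\langle q_i,v\rangle\|[q_i,v]\|^2q_i+\langle q_i,v\rangle^2[q_i,[q_i,v]]\Big). \tag{15}$$

*The eigenvalue.* Since $f(v,\epsilon)\le f(w_0,\epsilon)$ and $\langle Lv,v\rangle\le\lambda_0$, equation (12) gives $\langle Lv,v\rangle=\lambda_0+O(\epsilon^2)$. Pairing (14) with $v$ then gives $\lambda=\lambda_0+O(\epsilon^2)$.

*The eigenvector.* For $j\ge2$ and small $\epsilon$, the difference $\beta_j-\lambda$ is thus bounded away from zero. Pairing (14) with $u_j$ gives
$$\langle v,u_j\rangle=\epsilon^2\frac{\langle\alpha(v),u_j\rangle}{\beta_j-\lambda}+O(\epsilon^4). \tag{16}$$
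These coordinates are $O(\epsilon^2)$. As $\|v\|=1$, it follows that $\langle v,w_0\rangle=1+O(\epsilon^4)$ and $v=w_0+O(\epsilon^2)$. Since $\alpha$ is a polynomial, replacing $v$ by $w_0$ and $\lambda$ by $\lambda_0$ on the right of (16) changes it by $O(\epsilon^4)$. This completes the proof of the following.

**Theorem.** *Suppose the largest eigenvalue $\lambda_0$ of $L$ is simple. There are $C,\epsilon_0>0$, depending only on $q_1,\dots,q_N$, such that for $0<|\epsilon|<\epsilon_0$ every first principal geodesic direction $v_1(\epsilon)$ with $\langle v_1(\epsilon),w_0\rangle\ge0$ satisfies*
$$\|v_1(\epsilon)-w_0-\epsilon^2w_2\|\le C\epsilon^4,\qquad w_2=\sum_{j=2}^M\frac{\langle\alpha(w_0),u_j\rangle}{\beta_j-\lambda_0}\,u_j,$$
*with $\alpha$ given by (15).*

By (1) and the identity $[q,[q,w]]=q^2w+wq^2-2qwq$, the vector $\alpha(w_0)$ is the vector $\alpha$ of [7, section 7.3]. The theorem is therefore [7, (34)–(35)]. The hypothesis $\lambda_0>\beta_2$ is implicit in the denominators there, and the other eigenvalues may be repeated.

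The curvature form given in [7] is a change of notation. For a unit vector $w$ at angle $\theta$ to $q$, that paper sets $\mathrm R_{w,q}\,q=-[q,[q,w]]$ and $K(q,w)\|q\|^2\sin^2\theta=-\|[q,w]\|^2$. With $\tilde q_i=q_i/\|q_i\|$, and omitting zero $q_i$, these turn (15) into
$$\alpha(w_0)=-\frac1{12N}\sum_i\Big(\cos\theta_i\sin^2\theta_i\,K(q_i,w_0)\,\tilde q_i+\cos^2\theta_i\,\mathrm R_{w_0,\tilde q_i}\tilde q_i\Big)\|q_i\|^4.$$
This $K$ is four times the sectional curvature of the metric (2), as comparison of (6) with [5, Lemma 1] shows. The matrix formulas are unaffected.

The minimum value follows at once. We have
$$\|s_iv-q_i\|^2=\|q_i\|^2-\langle q_i,v\rangle^2+\big(s_i-\langle q_i,v\rangle\big)^2,$$
and the last term is $O(\epsilon^4)$. Also $\langle Lv,v\rangle=\lambda_0+O(\epsilon^4)$ by (16). Hence (6) gives
$$f(v_1(\epsilon),\epsilon)=(T-\lambda_0)\epsilon^2+\frac{\epsilon^4}{12N}\sum_i\langle q_i,w_0\rangle^2\|[q_i,w_0]\|^2+O(\epsilon^6).$$
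The corresponding formula in [7] omits the factor $1/N$. It also displays a multiple of $\sum_i\langle q_i,w_0\rangle\langle q_i,w_2\rangle=N\langle Lw_0,w_2\rangle$, which is zero.

### 4.4. Mean after removing a geodesic direction

This subsection is not needed for the theorem, and it needs no condition on the eigenvalues. Let $v$ be any unit vector and put $c_i=\langle q_i,v\rangle$. Removing the direction $v$, in the sense of [7], replaces $e^{\epsilon q_i}$ by
$$e^{-t_iv/2}e^{\epsilon q_i}e^{-t_iv/2}=e^{r_i},\qquad r_i=Z(t_iv,\epsilon q_i).$$
Let $e^{x}$ be the intrinsic mean of these points.

Let $Z_3$ be the cubic part of $Z$. Comparing cubic terms in $e^Z=e^{-X/2}e^Ye^{-X/2}$ gives
$$Z_3+\tfrac16(Y-X)^3=\tfrac16(Y^3-X^3)+\tfrac18(X^2Y+YX^2)+\tfrac14XYX-\tfrac14(XY^2+Y^2X).$$
Thus $Z_3=-\frac1{24}[X,[X,Y]]-\frac1{12}[Y,[Y,X]]$, the familiar symmetric Baker–Campbell–Hausdorff term. Using (11), the oddness of $Z$ and $\sum q_i=0$, we obtain $\frac1N\sum r_i=\epsilon^3x_3+O(\epsilon^5)$, where
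$$x_3=\frac1{24N}\sum_i\Big(2c_i\|[q_i,v]\|^2v-c_i^2[v,[v,q_i]]-2c_i[q_i,[q_i,v]]\Big). \tag{17}$$

The triangle inequality gives $\|x\|\le2\max\|r_i\|=O(\epsilon)$, since otherwise $\mathrm I$ would be closer than $e^x$ to every $e^{r_i}$. The analytic map $Z(X,Y)-(Y-X)$ starts in degree three and vanishes when $X=0$. Therefore (3) gives
$$x=\frac1N\sum_ir_i+O(\epsilon^2\|x\|).$$
This shows first that $x=O(\epsilon^3)$, and then that
$$x=\epsilon^3x_3+O(\epsilon^5). \tag{18}$$

By (1), $\langle x_3,v\rangle=0$. So $\langle x,v\rangle=O(\epsilon^5)$, and if $x_3\ne0$ then $\langle x/\|x\|,v\rangle=O(\epsilon^2)$. These are the conclusions of [7, (37)–(39)], with the factor $1/N$ restored in (17) and the condition $x_3\neq0$ made explicit in the last one.

## 5. Conclusion and outlook

When the largest covariance eigenvalue is simple, the expansion of the first principal geodesic direction follows from one trace identity and the two exact equations (9) and (13). The trace identity replaces the computer algebra of [7]. The two equations replace the implicit function argument for the projections, the quartic term of the reduced objective and its gradient, and the series for the direction and the multiplier. Because the argument starts from an actual minimizer, it also proves the remainder bound without first establishing uniqueness or smooth dependence on $\epsilon$.

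The proof explains the form of the correction as well. Curvature moves each data point by the double commutator in (10), and the two terms of $\alpha$ come from the two occurrences of $y_i$ in (13).

Later principal directions and repeated largest eigenvalues are not treated here. Equation (13) does not depend on an eigenvalue gap, so it may be a useful starting point for the latter case.
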